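# Polynomial or Exponential in the Bit Size: A Decidable Dichotomy for Safely Learning Semialgebraic Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is *safe* if every transition it permits is a transition of the real domain. Boxes can be learned safely from successful trajectories, whereas general linear inequalities and disjunctions cannot. We determine where the boundary lies. We consider any fixed *template*: a deterministic action model written with polynomial conditions and effects, with unknown real constants in arbitrary places. Let the logged values be real algebraic numbers of at most $B$ bits. We prove that either a safe model that reproduces most new trajectories can be learned with time and samples polynomial in $B$, or every learner needs $2^{\Omega(B)}$ trajectories. The second case occurs exactly when the template can hide a narrow forbidden interval anywhere along a curve, and an algorithm decides which case holds. We prove a parallel dichotomy for closed preconditions and real-valued data of bounded range and density. All exponents depend on the template.

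## 1. Introduction

Planners need action models, and numeric action models are hard to write by hand. A modeler often knows the form of a precondition or an effect but not its constants. These can be learned from logs of successful executions. When failures are costly, the learned model should be *safe*: its plans must work in the real domain [1].

Mordoch, Shperberg, Stern and Juba [2] introduced the N-SAM and N-SAM\* algorithms for this task, and examined which assumptions make it efficiently solvable. Their answer for preconditions consists of examples. Axis-aligned boxes are learnable [3]. A linear inequality in two variables is not [4], and neither is a disjunction of two univariate inequalities [5]. These examples do not settle the status of a given partly specified domain. The negative results also allow unlimited precision, whereas an efficient learner may use resources polynomial in the size $B$ of the numbers it reads.

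This distinction matters. Suppose a machine must avoid an unknown band of speeds. Neither the band $(\theta,2\theta)$ nor the band $(\theta,\theta+1)$ admits a sample bound independent of $B$. Yet the first needs only $\Theta(B)$ trajectories at constant accuracy, and the second needs $2^{\Omega(B)}$.

In this work, we classify all semialgebraic templates. They may contain disjunctions, nonlinear expressions, conditional effects, and constants shared between actions. For logs of algebraic numbers, we prove three statements.

1. **There is no intermediate growth.** A fixed template is safely learnable with time and samples polynomial in $B$, or it requires $2^{\Omega(B)}$ samples. Rates such as $B^{\log B}$ and $2^{\sqrt B}$ never occur.
2. **There is one obstruction.** Every hard template simulates the band $(\theta,\theta+1)$ along a family of curves. We call such a simulation a *gap*.
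3. **The classification is effective.** It is decidable whether a template has a gap.

Here learning means that the model permits most new demonstrated trajectories. The positive result covers rational logs. The negative result may need irrational algebraic numbers; Section 7 explains why and gives a version for real-valued data. We make no claim about the dependence on the size of the template.

## 2. Preliminaries

A state assigns values to Boolean and numeric variables. An action model specifies when each action is applicable and which state results. We encode a transition as a *record* $x=(a,v,v')\in\mathbb R^d$, consisting of the index of the action and the values before and after it. In a lifted domain, $v$ and $v'$ list the variables bound to the action's parameters, and we assume that its arguments are distinct. Then $d$ does not depend on the number of objects. We identify an action model with the set of records it permits.

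### 2.1. Learning from Positive Examples

Safe learning is learning from positive examples with no false positives. The best such learner intersects all consistent hypotheses [3], and N-SAM\* computes this intersection for linear domains. Learnability in this sense has a combinatorial characterization [5], and the sample complexity is governed by a version of the star number [6]. Section 4 restates the parts of this theory that we need. Recent work treats proper learners [7] and membership queries [8].

These results do not say how the star number of a numeric class grows with $B$. VC bounds do not help, because every semialgebraic template has finite VC dimension [9]. The closest work in geometry that we know is that of Bukh and Matoušek [10], who decide whether a semialgebraic predicate on the line holds along arbitrarily long sequences. Our question concerns the number of bits that a long configuration requires, in any dimension.

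### 2.2. Semialgebraic Sets

A set or map is *semialgebraic* if it has a first-order definition in $(\mathbb R,+,\cdot,<)$ with real constants. It is *definable* if no constants are needed. A *definable family* consists of the fibers of a definable set. The *size* of a real algebraic number is the bit length of the coefficient list of its minimal polynomial over $\mathbb Z$, together with the index of the root. We write $Z(P)$ for the real zero set of $P$. Inequalities, products and quotients of vectors are coordinatewise.

We use the following standard facts [11, 12].

**(F1)** Quantifiers can be eliminated effectively, and sentences are decidable. Definable sets have finite decompositions into $C^3$ cells, and definable choice functions exist. Dimension is definable in families. The boundary of a subset of an $e$-dimensional semialgebraic set has dimension less than $e$, provided the subset is semialgebraic.

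**(F2)** In a definable family, the number of connected components is bounded, components are path connected, and lying in the same component is a definable relation. The formulas and bounds in (F1) and (F2) are computable. For components, one can search for a partition into relatively closed pieces with definable connecting paths, and verify it by (F1).

**(F3)** For a definable family $(A_x)$ there are $k$ and finitely many definable maps $g$ with this property: every nonempty intersection of finitely many sets $A_{x_i}$ and complements of such sets contains a point $g(x_{i_1},\dots,x_{i_k})$. These are the sample points of a cylindrical decomposition, whose projection step combines at most two polynomials at a time.

**(F4)** Let $g$ be a definable function and $B,N\ge2$. On arguments of size at most $B$, its value has size $B^{O(1)}$. On integers of absolute value at most $N$, its value has size $O(\log N)$. Indeed, $g(a)$ is a root of a nonzero polynomial $P(a,\cdot)$, with $P$ from a fixed finite list of integer polynomials, so the usual degree and height bounds apply [13]. A nonzero number of size $B$ has absolute value between $2^{-O(B)}$ and $2^{O(B)}$.

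## 3. Problem Definition

**Definition 1 (Template).** A template is a definable family $(C_\theta)_{\theta\in\Theta}$ of subsets of $\mathbb R^d$, with $\Theta$ definable, such that each $C_\theta$ is a deterministic action model.

The learner knows the template but not the real parameter $\theta^*$. It receives independent trajectories from an arbitrary distribution over trajectories of $C_{\theta^*}$.

**Definition 2 (Safety and Recall).** A model $M$ is *safe* if $M\subseteq C_{\theta^*}$. Its *recall* is the probability that it contains every record of a new trajectory.

A safe model of recall $1-\epsilon$ solves a new problem with probability at least $1-\epsilon$, because it permits the demonstrated plan.

### 3.1. Assumptions

States are fully observed. Except in Section 7, every logged value is an algebraic number of size at most $B\ge2$. Trajectories may have any length. The template is fixed, and all constants may depend on it.

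### 3.2. Main Result

**Definition 3 (Gap).** A gap consists of semialgebraic maps $x(N,s)$ and $\theta(N,t)\in\Theta$, defined for real $N\ge2$ and $s,t\in[0,N]$, such that
$$x(N,t)\notin C_{\theta(N,t)},\qquad x(N,s)\in C_{\theta(N,t)}\quad\text{whenever } |s-t|\ge1 .$$
The gap is *robust* if the second condition holds with the interior of $C_{\theta(N,t)}$.

The maps may be taken to be definable. The values of the constants for which given formulas describe a gap form a definable set, from which we can choose a definable point.

**Theorem 1 (Dichotomy).** *Fix a template.*

1. *If it has no gap, there are a constant $c$ and a polynomial-time learner that always returns a safe model. Given $O(B^c\log(2/\delta)/\epsilon)$ trajectories, the model has recall at least $1-\epsilon$ with probability at least $1-\delta$.*
2. *If it has a gap, consider any learner that, for every real model and distribution, returns a safe model of recall at least $1/2$ with probability at least $3/4$. This learner needs $2^{\Omega(B)}$ trajectories, even when trajectories have one step.*
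3. *There is an algorithm that decides whether a given template has a gap.*

## 4. The Closure Learner

The learner collects the set $S$ of observed records and returns
$$\operatorname{cl}(S)=\bigcap\{C_\theta : S\subseteq C_\theta\}.$$

### 4.1. Safety and Runtime

**Lemma 1.** *The model $\operatorname{cl}(S)$ is safe, and a quantifier-free formula for it can be computed in polynomial time.*

*Proof.* The real model occurs in the intersection, which gives safety. For $S=\emptyset$ the formula is fixed. Otherwise let $A_x=\{\theta\in\Theta:x\in C_\theta\}$. Then $x\notin\operatorname{cl}(S)$ exactly when $\bigcap_{x'\in S}A_{x'}\setminus A_x$ is nonempty. By (F3), this holds exactly when the set contains some $g(\tau)$ with $\tau\in(S\cup\{x\})^k$. Each condition $g(\tau)\in A_{x'}$ is a fixed quantifier-free formula in $k+1$ records. We output the resulting combination of $O(|S|^{k+1})$ such formulas. ∎

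### 4.2. Sample Complexity

**Definition 4 (Star).** A star of length $n$ consists of points $x_1,\dots,x_n$ and parameters $\theta_1,\dots,\theta_n$ such that $x_i\in C_{\theta_j}$ if and only if $i\ne j$. Let $\operatorname{st}(B)$ be the largest length of a star whose points have coordinates of size at most $B$.

**Lemma 2.** *With $\lceil 2\operatorname{st}(B)/\epsilon\rceil\lceil\log_2(1/\delta)\rceil$ trajectories, the closure has recall at least $1-\epsilon$ with probability at least $1-\delta$.*

*Proof.* Among $m+1$ trajectories, call one *essential* if it has a record outside the closure of the others. Choosing such a record from each essential trajectory gives a star. By symmetry, the expected loss of recall after $m$ trajectories is at most $\operatorname{st}(B)/(m+1)$. By Markov's inequality, a batch of $\lceil2\operatorname{st}(B)/\epsilon\rceil$ trajectories suffices with probability at least $1/2$. The closure grows with $S$, so one successful batch is enough. ∎

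### 4.3. Limitations

**Lemma 3.** *If the template has a gap, then $\operatorname{st}(B)=2^{\Omega(B)}$ and Theorem 1(2) holds.*

*Proof.* For an integer $N$, the pairs $x_i=x(N,i)$, $\theta_i=\theta(N,i)$ with $0\le i\le N$ form a star. By (F4) they have size $O(\log N)$, so we may take $N=2^{\Omega(B)}$.

Choose $i$ uniformly, let $\theta^*=\theta_i$, and draw one-step trajectories uniformly from $\{x_j:j\ne i\}$. Let $\phi$ be the fraction of the unseen points that the learner accepts after $m$ samples. Given the sample, $i$ is uniform among the unseen indices. Hence the output is unsafe with probability at least $\mathbb E\phi$. A new example, if unseen, is also uniform among the unseen points. Hence the expected recall is at most $m/N+\mathbb E\phi$. The learner's guarantee gives $3/8\le m/N+1/4$, so $m\ge N/8$. ∎

As in the reduction of [2], known flags turn this into a lower bound for solving problems. Give each action a flag that it sets, let every action require all flags to be false, and let the goal be the flag of the demonstrated action. The demonstrated step is then the only plan.

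## 5. Proof of the Dichotomy

### 5.1. Overview

It remains to show that stars of superpolynomial length force a gap. We first show that, without a gap, only finitely many boundary hypersurfaces pass through a typical point. The boundaries are therefore level sets of finitely many features. A long star then yields a long increasing chain in a semialgebraic set of feature vectors, where every well-separated chain gives a star. Finally, a set containing a long enough chain must follow a straight segment, and these segments give a gap.

For the induction, we consider definable families $C_{u,\theta}\subseteq\mathbb R^e$ with an extra parameter $u$. They need not be action models. A star uses a single value of $u$, and a gap uses a semialgebraic map $u(N)$. We usually omit $u$. We write $O_\theta$ for the interior of $C_\theta$.

### 5.2. Boundaries

**Lemma 4.** *Fix $u$. Let $x(s)$ and $\theta(t)$ be semialgebraic maps on an open interval. Suppose that, for each $t$, we have $x(t)\notin O_{\theta(t)}$, and $x(s)\in O_{\theta(t)}$ for all $s\ne t$ close enough to $t$. Then the family has a robust gap.*

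*Proof.* Let $\Delta(s,t)$ be the distance from $x(s)$ to the complement of $C_{\theta(t)}$. Outside a closed semialgebraic set of dimension at most one, $\Delta$ is continuous and its sign is locally constant. Near all but finitely many diagonal points, that set lies in the diagonal. So there is a nondegenerate closed interval $J$ such that $\Delta$ is continuous and of constant sign on each of the two off-diagonal triangles of $J^2$. By hypothesis, both signs are positive.

Thus $\Delta$ has a positive minimum $\Delta_N$ on the part of $J^2$ where $|s-t|\ge|J|/N$. Since $x(t)\notin O_{\theta(t)}$, we can semialgebraically choose a point outside $C_{\theta(t)}$ at distance less than $\Delta_N$ from $x(t)$. Rescaling $J$ to $[0,N]$, these points give a robust gap. ∎

Let $e\ge1$, and fix a quantifier-free formula for the family. Let $Q_\theta$ be the product of those of its polynomials that do not vanish identically in $x$. Its degree is at most a constant $D\ge1$. Both $\partial O_\theta$ and $C_\theta\setminus O_\theta$ lie in $Z(Q_\theta)$.

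Normalize polynomials to have first nonzero coefficient $1$, and identify them with their coefficient vectors. Define
$$
\begin{aligned}
T(\theta)&=\{P : P\text{ is an irreducible factor of }Q_\theta,\ \dim(Z(P)\cap\partial O_\theta)=e-1\},\\
\mathcal P&=\textstyle\bigcup_\theta T(\theta),\\
E&=\{x:\text{for some }\theta,\ x\in\partial O_\theta\text{ and no }P\in T(\theta)\text{ vanishes at }x\}.
\end{aligned}
$$
These sets are definable uniformly in $u$, and $|T(\theta)|\le D$. We will use that the common zeros of two coprime polynomials have dimension at most $e-2$.

**Lemma 5.** *If, for some $u$, $\dim\mathcal P\ge2$ or $E$ has nonempty interior, then the family has a robust gap.*

*Proof.* Neither case can occur when $e=1$, so assume $e\ge2$.

*Case 1: $\dim\mathcal P\ge2$.* Choose an injective semialgebraic $C^3$ map $\lambda\mapsto P_\lambda\in\mathcal P$ on an open subset of $\mathbb R^2$. Choose $\theta(\lambda)$ semialgebraically with $P_\lambda\in T(\theta(\lambda))$.

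For each $\lambda$, there is a point of $Z(P_\lambda)\cap\partial O_{\theta(\lambda)}$ at which $\nabla P_\lambda\neq0$ and no other irreducible factor of $Q_{\theta(\lambda)}$ vanishes. Near this point, membership in $C_{\theta(\lambda)}$ depends only on the sign of $P_\lambda$. Some strict sign is permitted, but not all three signs are. So there is a rational ball meeting $Z(P_\lambda)$ in which $\nabla P_\lambda\ne0$, one side of $Z(P_\lambda)$ lies in $O_{\theta(\lambda)}$, and $Z(P_\lambda)$ misses $O_{\theta(\lambda)}$.

There are countably many choices of ball and side, and each works for a semialgebraic set of $\lambda$. One choice therefore works on an open set. After shrinking and choosing coordinates $x=(y,z)\in\mathbb R^{e-1}\times\mathbb R$, the hypersurfaces are graphs $z=h(y,\lambda)$, and points just below the graph lie in $O_{\theta(\lambda)}$.

We claim that, for some $y_0,\lambda_0$ and direction $v$, the map
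$$\lambda\mapsto\big(h(y_0,\lambda),\ \partial_vh(y_0,\lambda)\big)$$
has rank two at $\lambda_0$. Distinct $\lambda$ give coprime polynomials, so their graphs share no open piece. In particular, we may restrict to a product of balls on which, say, $\partial_{\lambda_1}h\ne0$. If the claim fails, the ratio $\mu=\partial_{\lambda_2}h/\partial_{\lambda_1}h$ has zero derivative in every $y$-direction, so it depends only on $\lambda$. The whole function $h(\cdot,\lambda)$ is then constant along the integral curves of $(-\mu,1)$, a contradiction.

Put $x(s)=(y_0+sv,\,z(s))$, where
$$z(s)=h(y_0,\lambda_0)+s\,\partial_vh(y_0,\lambda_0)-\kappa s^2 .$$
By the inverse function theorem, there is a continuous semialgebraic $\lambda(t)$ near $t=0$, with $\lambda(0)=\lambda_0$, such that
$$s\mapsto h(y_0+sv,\lambda(t))-z(s)$$
and its derivative vanish at $s=t$. For large $\kappa$ and small $s,t$, this function is strictly convex, and hence positive for $s\ne t$. Lemma 4 applies.

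*Case 2: $E$ contains a ball.* For $x$ in the ball, choose a witness $\theta(x)$ semialgebraically. In a small ball around $x$, the set $\partial O_{\theta(x)}$ has dimension at most $e-2$. Its complement in that ball is connected and meets $O_{\theta(x)}$, so it lies in $O_{\theta(x)}$.

The set of pairs $(x,v)$ with $Q_{\theta(x)}(x+v)\ne0$ has dimension $2e$, so it has an interior point $(x_0,v)$. Put $x(s)=x_0+sv$. For small $t$, the polynomial $Q_{\theta(x(t))}$ has finitely many zeros on this line. Hence $x(s)\in O_{\theta(x(t))}$ for $s\ne t$ near $t$. Lemma 4 applies again. ∎

### 5.3. Chains

A *chain* in $\mathbb R^r$ is a sequence $p_1,\dots,p_n$ with $p_{i+1}\ge p_i+\mathbf 1$. It has *range* at most $H$ if $p_n-p_1\le H\mathbf 1$. A set $Y$ *has an $N$-segment* if there are $p$ and $v\ge\mathbf 1$ such that, for every real $s\in[0,N]$, some $y\in Y$ satisfies $|y-p-sv|\le v$ coordinatewise.

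The next proof cuts a set into nearly flat pieces, an idea familiar from Kurdyka's stratifications [14]. Here the pieces must be flat under many rescalings of the axes at once.

**Lemma 6.** *For every definable family of closed subsets of $\mathbb R^r$ there is $c$ such that the following holds for all integers $N,H\ge2$. If a member $Y$ contains a chain of range at most $H$ and length at least $(N\log_2H)^c$, then $Y$ has an $N$-segment.*

*Proof.* We use induction on the largest dimension $k$ of a member. For $k=0$ the members have bounded cardinality, so the claim is vacuous for large $c$. Let $k\ge1$.

*Cutting sets.* Let $Y^\circ$ be the set of points near which $Y$ is a $k$-dimensional $C^2$ manifold. For a positive vector $\sigma$ and $y\in Y^\circ$, let $\Pi_\sigma(y)$ be the matrix of the orthogonal projection onto $\operatorname{diag}(\sigma)^{-1}T_yY$. Let $Z_{\sigma,a,b,t}$ be the union of $Y\setminus Y^\circ$ and the boundary in $Y^\circ$ of $\{y:\Pi_\sigma(y)_{ab}>t\}$. These are closed subsets of $Y$ of dimension less than $k$. They form a definable family, to which the induction hypothesis applies.

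A *scale* is a vector whose entries are powers of two in $[1,2H]$. Put $\eta=1/(8r^2N)$. The *cutting sets* are the sets $Z_{\sigma,a,b,t}$ with $\sigma$ a scale and $t\in\eta\mathbb Z\cap[-2,2]$. There are $(N\log H)^{O(1)}$ of them.

*Finding an uncut box.* Let $K\ge1$ bound the number of components of the intersection of a member with a closed box. Keep every $N$-th point of the chain, and group the kept points into consecutive blocks of $K+1$. Each block has two points $p,q$ with $q-p\ge N\mathbf 1$ that are joined by a path in $Y$ inside the block's bounding box.

Round the side lengths of each bounding box up to a scale $\rho$, and keep the blocks with the most common $\rho$. Of these, keep every $(28r+3)$-th block. The boxes
$$\Omega=p+7r\rho\,(-1,1)^r$$
of consecutive remaining blocks are then separated by at least $1$ in every coordinate. Together they have range $O(H)$.

These steps lose a factor $(N\log H)^{O(1)}$. Suppose that every remaining box meets a cutting set. For large $c$, one cutting set then contains a chain long enough for the induction hypothesis. Its $N$-segment is also one for $Y$.

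Otherwise, fix a box $\Omega$ that misses all cutting sets, with its pair $p,q$. Let $W$ be the component of $Y\cap\Omega$ containing $p$ and $q$. It is a $C^2$ manifold, closed in $\Omega$. For every scale $\sigma$, each entry of $\Pi_\sigma$ varies by at most $\eta$ on $W$. Hence
$$\|\Pi_\sigma(y)-\Pi_\sigma(p)\|\le r\eta\qquad(y\in W).\tag{1}$$

*Straightening the path.* Call a scale $\sigma$ *good* if $q-p\le\sigma\le\rho$ and some path in $W$ joins $p$ to $q$ inside $p+2\sigma[-1,1]^r$. The scale $\rho$ is good. Take a minimal good $\sigma$, and work for now in the coordinates $(y-p)/\sigma$.

Let $\pi$ be the orthogonal projection onto $T_0W$. By (1), every tangent vector $X$ of $W$ satisfies
$$\|X-\pi X\|\le r\eta\|X\|\le2r\eta\|\pi X\|.$$
In particular, $\pi|_W$ is a local diffeomorphism.

For $\xi\in T_0W$ with $\|\xi\|<3\sqrt r$, consider the tangent vector field on $W$ that projects to $\xi$. Follow it from $0$ for one unit of time, and call the endpoint $g(\xi)$. The speed is below $6\sqrt r<7r$, so the curve stays in a compact part of $W$ and exists for the whole time. The map $g$ is continuous, and
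$$\pi g(\xi)=\xi,\qquad\|g(\xi)-\xi\|\le2r\eta\|\xi\|.$$

Let $\gamma$ be a path witnessing that $\sigma$ is good. Both $\gamma$ and $g\pi\gamma$ lift $\pi\gamma$ to $W$ and start at $0$, so they coincide. Thus $q=g(\pi q)$. The path $\beta(\tau)=g(\tau\pi q)$, $0\le\tau\le1$, therefore joins $0$ to $q$ in $W$, and
$$\|\beta(\tau)-\tau q\|\le4r\eta\|\pi q\|\le 4r^2\eta=\frac1{2N}.$$
In the original coordinates, this reads
$$|\beta(\tau)-p-\tau(q-p)|\le\sigma/(2N).\tag{2}$$

If $q_a-p_a\le\sigma_a/2$ for some $a$, then (2) shows that halving $\sigma_a$ leaves a good scale. By minimality, $\sigma<2(q-p)$. So (2) gives an $N$-segment with $v=(q-p)/N\ge\mathbf 1$. ∎

### 5.4. From Stars to Chains

**Lemma 7.** *Suppose each $j\in\{1,\dots,n\}$ is assigned at most $K$ real numbers, called its events. There are indices $j_1<\dots<j_m$ with $m\ge\lfloor n^{1/(K+1)}\rfloor/(K+1)$ such that, for $1<i<m$, every event of $j_i$ in $[j_1,j_m]$ lies strictly between $j_{i-1}$ and $j_{i+1}$.*

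*Proof.* Let $b=\lfloor n^{1/(K+1)}\rfloor$. For each $j$ there is $\ell\in\{0,\dots,K\}$ such that no event of $j$ has distance in $[b^\ell,b^{\ell+1})$ from $j$. At least a $1/(K+1)$ fraction of the first $b^{K+1}$ indices share $\ell$. Some block of $b^{\ell+1}$ consecutive indices contains at least $b^{\ell+1}/(K+1)$ of them. Take every $b^\ell$-th of these. ∎

**Proposition 1.** *There is an algorithm that, given a definable family in $\mathbb R^e$ with $e\ge1$, either correctly reports a robust gap, or computes an integer $D'$ and finitely many definable functions $\varphi(u,x)$. In the second case there is $c$ such that, for all integers $h,L\ge2$, a star has length at most $(hL)^c$ if it satisfies both conditions below.*

- **(a)** *Each nonzero polynomial of degree at most $D'$ vanishes at no more than $h$ of its points.*
- **(b)** *Each nonzero difference $\varphi(u,x_i)-\varphi(u,x_j)$ has absolute value in $[2^{-L},2^L]$.*

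*Proof.* The hypothesis of Lemma 5 is a first-order sentence. If it holds, report a robust gap. Assume that it fails.

*Step 1: Features.* The set $\{(x,P):P\in\mathcal P,\ P(x)=0\}$ has dimension at most $e$. So the points at which infinitely many members of $\mathcal P$ vanish form a set of dimension less than $e$. Let $X_0$ be the union of this set and $E$. Compute $D'\ge D$ such that, for every $u$, the set $X_0$ lies in the zero set of a nonzero polynomial of degree at most $D'$.

For $x\notin X_0$, definably list the members of $\mathcal P$ that vanish at $x$ as $\nu_1(x),\dots,\nu_r(x)$. By (F2), we may take $r\ge1$ constant, padding the list with a nonzero linear polynomial that vanishes at $x$. The functions $\varphi$ are the coefficients of the $\nu_a$, set to zero on $X_0$.

A *feature map* $f=(f_1,\dots,f_r)$ takes each $f_a$ to be one coefficient of $\nu_a$, with a sign. There are finitely many feature maps. Let $T_a(\theta)$ consist of the corresponding signed coefficients of the members of $T(\theta)$. Since $E\subseteq X_0$,
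$$x\in\partial O_\theta\setminus X_0\quad\Longrightarrow\quad f_a(x)\in T_a(\theta)\text{ for some }a.\tag{3}$$

Write $G[y,y']=\{x\notin X_0:y\le f(x)\le y'\}$, and let $K\ge1$ bound its number of components. Call the box $[y,y']$ *clear for $\theta$* if $T_a(\theta)$ misses $[y_a,y'_a]$ for every $a$. In that case, by (3), each component of $G[y,y']$ lies inside $O_\theta$ or is disjoint from it.

*Step 2: Slots.* Fix $u$, a feature map $f$, vectors $y^-\le y^+$, and two *anchors* $x^-,x^+\in\mathbb R^e$. A pair $(y,y')$ with $y^-\le y\le y'\le y^+$ is a *slot* if it has a witness $(x,\theta)$ such that:

- $x\notin C_\theta$, and $x^-,x^+\in O_\theta$;
- $[y^-,y]$ and $[y',y^+]$ are clear for $\theta$;
- $x$ is connected to $x^-$ in $G[y^-,y']$, and to $x^+$ in $G[y,y^+]$.

Let $(y,y')$ and $(\tilde y,\tilde y')$ be slots with $y'\le\tilde y$, and with witnesses $(x,\theta)$ and $(\tilde x,\tilde\theta)$. Then
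$$x\in O_{\tilde\theta}\quad\text{and}\quad\tilde x\in O_\theta.\tag{4}$$
Indeed, $x$ is connected to $x^-\in O_{\tilde\theta}$ in $G[y^-,\tilde y]$, and this box is clear for $\tilde\theta$. The other claim is symmetric.

For a positive vector $w$, let
$$Y=\{y/w : (y,y')\text{ is a slot for some }y'\le y+w\}.$$
By (F2), as $u,f,y^\pm,x^\pm,w$ vary, the closures $\overline Y$ form a definable family. Test the sentence: *for every $N$, some member has an $N$-segment.*

Suppose it holds. For each $N$, definably choose a member with a $5N$-segment $(p,v)$. For $s\in[0,N]$, choose $z(s)\in Y$ with $|z(s)-p-5sv|\le2v$, together with a slot and its witness. If $s'\ge s+1$, then $z(s')-z(s)\ge v\ge\mathbf 1$, so (4) applies. The witnesses form a robust gap, which we report.

Otherwise, there is an integer $N_0\ge2$ for which no member has an $N_0$-segment. Take a star satisfying (a) and (b). We will extract a chain in some $Y$ from it.

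*Step 3: Ordering the star.* Delete the at most $h$ points in $X_0$. For each $j$, at most $h$ points lie in $C_{\theta_j}\setminus O_{\theta_j}\subseteq Z(Q_{\theta_j})$. A digraph of out-degree at most $h$ has an independent set containing a $1/(2h+1)$ fraction of its vertices. Passing to such a set, we have $x_i\in O_{\theta_j}$ for all $i\ne j$.

By the Erdős–Szekeres lemma [15], a sequence of $n$ numbers has a constant or strictly monotone subsequence of length at least $n^{1/3}$. Apply this to each $\varphi$. If all coefficients of some $\nu_a$ become constant, then (a) shows that at most $h$ points remain, and we are done. Otherwise, there is a feature map $f$ for which $y_i=f(x_i)$ increases strictly in every coordinate. We renumber the remaining points as $1,\dots,n$.

Give each element of $T_a(\theta_j)\cap[y_{1,a},y_{n,a}]$ a position in $[1,n]$ by linear interpolation of $i\mapsto y_{i,a}$. Use these at most $rD$ positions as the events of $j$. After applying Lemma 7 and renumbering again,
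$$[y_1,y_{j-1}]\text{ and }[y_{j+1},y_n]\text{ are clear for }\theta_j\qquad(1<j<n).\tag{5}$$
Set $y^-=y_1$ and $y^+=y_n$.

*Step 4: Finding anchors.* For $l\ge j$, let $\alpha(j,l)$ be the least index of a star point in the component of $x_j$ in $G[y^-,y_l]$. It is nonincreasing in $l$. Its distinct values index points in distinct components of $G[y^-,y_j]$, so it takes at most $K$ values. Symmetrically, for $l\le j$, let $\omega(j,l)$ be the greatest index in the component of $x_j$ in $G[y_l,y^+]$.

Let the events of $j$ be the numbers $l+\frac12$ such that $\alpha(j,\cdot)$ or $\omega(j,\cdot)$ changes between $l$ and $l+1$. There are at most $2K$ of them. Lemma 7 gives $j_1<\dots<j_m$ with
$$\alpha(j_i,j_{i+1})=\alpha(j_i,j_m),\qquad\omega(j_i,j_{i-1})=\omega(j_i,j_1)\qquad(1<i<m).$$
As $i$ varies, each right-hand side takes at most $K$ values. So at least a $1/K^2$ fraction of these $i$ share both values, say $\alpha$ and $\omega$. Set $x^-=x_\alpha$ and $x^+=x_\omega$, and discard the at most two $i$ with $j_i\in\{\alpha,\omega\}$. By (5), every remaining $i$ gives a slot $(y_{j_{i-1}},y_{j_{i+1}})$ with witness $(x_{j_i},\theta_{j_i})$.

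*Step 5: Counting.* By (b), at the cost of a factor $O(L)^r$, we may assume that all these slots have width between $w/2$ and $w$, for a single vector $w\ge2^{-L}\mathbf 1$. Each slot ends no later than the slot two places after it begins. So the lower ends of every fourth slot, divided by $w$, form a chain in $Y$ of range at most $2^{2L}$. By Lemma 6, its length is at most $(2N_0L)^{O(1)}$.

We made boundedly many selections. Each removed at most $h$ points, divided the length by $(hL)^{O(1)}$, or replaced it by a fixed positive power. The original star therefore has length $(hL)^{O(1)}$. ∎

### 5.5. Completing the Proof

*Proof of Theorem 1.* By induction on $e$, we give an algorithm that takes a definable family in $\mathbb R^e$ and correctly reports one of two outcomes:

- the family has a gap;
- its stars have length $B^{O(1)}$ whenever $u$ and the points have size at most $B$.

For $e=0$, stars have length at most one. For $e\ge1$, run Proposition 1 and stop if it reports a gap.

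Otherwise, consider the nonzero polynomials $Q$ of degree at most $D'$. By cell decomposition, $Z(Q)$ splits into boundedly many pieces $V_{Q,k}$, definable uniformly in $Q$, such that a fixed coordinate projection $\pi_k:\mathbb R^e\to\mathbb R^{e-1}$ is injective on the $k$-th piece. Run the algorithm recursively on each family
$$C'_{(u,Q),\theta}=\pi_k(C_{u,\theta}\cap V_{Q,k}).$$
A gap of $C'$ lifts to a gap of $C$. Indeed, since $N\ge2$, each point of the gap is permitted by some $\theta$, and so it lies in $\pi_k(V_{Q,k})$. If a recursive call reports a gap, report one.

Suppose none does, and take a star with $u$ and points of size at most $B$. Consider those of its points at which some nonzero $Q$ of degree at most $D'$ vanishes. Vanishing there is a homogeneous linear system in boundedly many coefficients. By Cramer's rule and (F4), it has a nonzero solution $Q'$ of size $B^{O(1)}$. The points in each $V_{Q',k}$ project to a star of the corresponding family $C'$, so there are $B^{O(1)}$ of them.

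Thus (a) holds with $h=B^{O(1)}$. By (F4), (b) holds with $L=B^{O(1)}$. Proposition 1 bounds the length of the star by $B^{O(1)}$, which completes the induction.

For a template, Lemma 3 shows that the two outcomes exclude each other. This proves part 3. Part 1 follows from Lemmas 1 and 2, and part 2 is Lemma 3. ∎

## 6. Examples

In the first three examples, the effects are known.

**Example 1 (Forbidden bands).** The precondition $x\le\theta\lor x\ge\theta+1$ has the gap $x(N,s)=s+\frac12$, $\theta(N,t)=t$.

The precondition $x>0\land(x\le\theta\lor x\ge2\theta)$ has $\operatorname{st}(B)=\Theta(B)$. The powers of four form a star, and any three points $x<x'<x''$ of a star satisfy $x''\ge2x$. This disjunction is efficiently learnable, although it has no sample bound independent of $B$.

**Example 2 (Fuel).** For $\mathit{fuel}\ge\theta\cdot\mathit{distance}$, the parameters permitting a given state form an interval, so stars have length at most two. For $\mathit{fuel}\ge\theta_1\cdot\mathit{distance}+\theta_2$, Lemma 5 gives a robust gap.

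**Example 3 (An unknown direction).** Let $\theta$ be a unit vector in the plane. The precondition $\theta\cdot x\le1$ has a robust gap, by Lemma 4 with $x(s)=\theta(s)$.

The precondition $\theta\cdot x\ge1$ has the same boundaries, but its stars have length at most three. In a star of length four, $\theta_1,\theta_2,\theta_3$ permit $x_4$, so they lie in an open half circle. Any point permitted by the outer two is then permitted by the middle one, a contradiction. In three variables, this precondition has a gap by Lemma 5.

**Example 4 (Effects).** Consider an always applicable action whose effects are polynomials of fixed degree with unknown coefficients. The monomial vectors of the records in a star are linearly independent, so stars have bounded length.

In contrast, the conditional effect "increase $y$ by one when $\theta<x<\theta+1$" has a gap, formed by records in which $y$ is unchanged. Effects with a single unknown constant can therefore be exponentially hard to learn safely.

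## 7. Discussion: Rational and Real-Valued Data

Restricting the lower bound to rational logs introduces a Diophantine problem. For an integer polynomial $p$, consider the precondition $p(x)=0\land y\ne\theta$. It has exponentially long rational stars if $p$ has a rational zero, and it permits no rational state otherwise. A decision procedure for rational logs would thus decide Hilbert's tenth problem over $\mathbb Q$.

The dichotomy itself does not depend on exact arithmetic. Call a distribution on $\mathbb R^d$ *$B$-smooth* if it is supported in $[-2^B,2^B]^d$ and has density at most $2^B$.

**Theorem 2.** *Fix a definable family of closed preconditions $C_\theta\subseteq\mathbb R^d$ for one action with known effects. Let the examples be independent states from a $B$-smooth distribution on $C_{\theta^*}$.*

1. *If there is no robust gap, the closure learner reaches recall $1-\epsilon$ with probability at least $1-\delta$ from $(B+\log(1/\epsilon))^{O(1)}\log(2/\delta)/\epsilon$ examples.*
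2. *If there is a robust gap, every learner as in Theorem 1(2) needs $2^{\Omega(B)}$ examples. This bound also holds for distributions on rational states of size at most $B$.*
3. *It is decidable whether there is a robust gap.*

*Proof.* Suppose there is a robust gap, and take the star from Lemma 3. The distances from $x_i$ to $C_{\theta_i}$, and to the complement of each other $C_{\theta_j}$, are positive values of definable functions of $(N,i,j)$. By (F4), they are at least $N^{-O(1)}$, while $\|x_i\|\le N^{O(1)}$. We can therefore replace each $x_i$ by a rational point of size $O(\log N)$, or by the uniform distribution on a ball of radius $N^{-O(1)}$. The argument of Lemma 3 applies, with $\phi$ the average accepted fraction of an unseen ball in the second case. This proves part 2.

Now run Proposition 1, and suppose that it does not report a robust gap. Draw $n$ examples. Almost surely, each nonzero polynomial of degree at most $D'$ vanishes at fewer than $\binom{d+D'}{d}$ of them. So (a) holds with constant $h$.

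Each difference in (b) is a root of a nonzero univariate polynomial whose coefficients come from a fixed finite list of polynomials in $(x_i,x_j)$. For a fixed nonzero polynomial $F$, $R\ge1$ and $0<\tau\le1$, the volume of $\{|F|\le\tau\}$ in $[-R,R]^{2d}$ is at most $cR^c\tau^{1/c}$, for a constant $c$ [16]. By a union bound, with probability at least $1-1/n$, all nonzero coefficients have absolute value between $2^{-O(B+\log n)}$ and $2^{O(B)}$. By Cauchy's root bounds, (b) then holds with $L=O(B+\log n)$.

The longest star among the examples therefore has expected length $(B+\log n)^{O(1)}$. The argument of Lemma 2 gives the sample bound in part 1. This bound excludes the conclusion of part 2, so the algorithm reports a robust gap exactly when one exists. Parts 1 and 3 follow. ∎

## 8. Conclusion and Future Work

We classified the semialgebraic templates that can be learned safely with resources polynomial in the bit size of algebraic data. A template fails exactly when it has a gap, the cost is then exponential, and the condition is decidable. The same holds, with robust gaps, for the sample complexity of closed preconditions under smooth distributions.

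Two quantitative questions remain. Our proof gives large exponents, yet we know no template without a gap whose stars grow faster than linearly in $B$. We also have no useful bound on the running time of the decision procedure. A fast test for the templates common in planning would let a modeler check learnability before collecting data.
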